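# Deceptive Strategies in Reachability Games with Action Misperception: A Corrected Algorithm and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite, turn-based, deterministic reachability games in which Player 2 (P2) misperceives the action set of Player 1 (P1). P2 plays a memoryless randomized strategy whose support consists of all actions he believes to be safe. The main theorem of Kulkarni and Fu (arXiv, February 2020) asserts that P1 has a deceptive almost-sure winning (DASW) strategy from every state that their algorithm returns. We give three results. First, this assertion fails in a five-state game, so it cannot be proved for the algorithm as printed. Second, the assertion and its converse hold in every game of the class once the algorithm is replaced by the classical pruning procedure for Markov decision processes. Our proof is self-contained and uses one averaging identity, once at a minimum and once at a maximum. Third, for games with absorbing final states, we determine exactly when the printed algorithm is correct.

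## 1 Introduction

In a reachability game, P1 (she) tries to visit a final state and P2 (he) tries to stop her. If P2 is unaware of some of her actions, he may regard a losing move as safe. Kulkarni and Fu [2020] model this situation by a dynamic hypergame, whose states record the position of the game and P2's current perception. They propose a fixed-point algorithm for the states from which P1 can win with probability one. This leads to our question: *how little is needed to prove such a synthesis procedure correct?*

Their main result, Theorem 2, says that P1 has a DASW strategy at each DASW state. Read literally, this is the definition of a DASW state. The surrounding text and the proof make clear that it concerns the states *returned by their Algorithm 2*. **In that sense the theorem is false, and we prove a corrected version.** We keep the class of games, the assumption on P2 and the winning condition, and change only the algorithm. Our comments concern the February 2020 text. We make no claim about later versions or the extended report [Kulkarni and Fu, 2021].

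Once P2's strategy is fixed, the hypergame is a Markov decision process (MDP). Kulkarni et al. [2020] use this reduction for misperceived labels, and state the correctness of a nested fixed point without a detailed proof. The pruning procedure for MDPs is classical [Courcoubetis and Yannakakis, 1995; de Alfaro, 1997]. The closest work, and the simplest earlier proof we know, is Lemma 1 of Chatterjee and Łącki [2013]. They characterize the almost-sure region by the same two graph conditions that we use. They then build a strategy from shortest paths and appeal to the theorem that a finite Markov chain almost surely reaches a recurrent state.

Our proof needs neither shortest paths nor recurrence. It combines two known ideas: randomizing over all actions that stay in the region, as in de Alfaro et al. [2007], and the maximum principle for harmonic functions, as in Doyle and Snell [1984]. We do not claim the procedure, the characterization or these ideas as new. Our contributions are the following.

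**A Short Proof.** Soundness and completeness of the pruning procedure (Theorem 2) both follow from the fact that an average equals its smallest or largest term only if all its terms are equal. Apart from the ordinary winning region that is part of the model, the proof uses no ranks or level sets. It also needs no tail estimate and no cited result on MDPs.

**The Scope of the Printed Algorithm.** We give a counterexample to its correctness (Theorem 1). We also give a path condition under which its output is sound, and show that the condition is necessary when final states are absorbing (Corollary 2.2).

## 2 Preliminaries

### 2.1 Games on Graph

A game is a tuple $\mathcal G=\langle S,A_1\cup A_2,T,F\rangle$. The finite set $S$ is partitioned into P1's states $S_1$ and P2's states $S_2$. At $s\in S_i$, player $i$ picks an action $a$ from the finite nonempty set $A_i$, and the game moves to $T(s,a)$. P1 wins if the play visits $F\subseteq S$. (If some actions are disabled, read "action" as "enabled action" throughout, and assume every state has one.)

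For $X\subseteq A_1$, the set $\mathsf{Win}_1(X)$ is obtained from $F$ by repeatedly adding

- any P1 state at which some action in $X$ leads into the current set, and
- any P2 state at which every action leads into the current set.

In particular, $F\subseteq\mathsf{Win}_1(X)\subseteq\mathsf{Win}_1(A_1)$.

Let $\pi_0$ play, at each P1 state added to $\mathsf{Win}_1(A_1)$, the action that justified adding it. Under $\pi_0$, every move from $\mathsf{Win}_1(A_1)\setminus F$ goes to a state that entered the set earlier, so $F$ is reached whatever P2 does. From any state outside $\mathsf{Win}_1(A_1)$, P2 can keep the play outside forever. Thus $\mathsf{Win}_1(A_1)$ is P1's almost-sure winning (ASW) region without deception.

### 2.2 Action Misperception

P2 believes that P1's action set is some $X\subseteq A_1$. After observing her action $a$, he replaces $X$ by $\eta(X,a)\subseteq A_1$. P1 knows his initial perception and the *inference mechanism* $\eta$. Our positive results hold for every function $\eta$.

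**Example 1.** Let $S=\{s_0,\dots,s_4\}$, $S_2=\{s_2\}$, $F=\{s_0\}$, $A_1=\{a_1,a_2,a_3\}$ and $A_2=\{b_1,b_2\}$. The transitions are

$$
s_3\xrightarrow{a_2}s_2,\qquad s_2\xrightarrow{b_1}s_1,\qquad s_2\xrightarrow{b_2}s_4,\qquad s_1\xrightarrow{a_1}s_0,
$$

and every other move is a self-loop. P2 starts with $X_0=\{a_2,a_3\}$ and uses $\eta(X,a)=X\cup\{a\}$. Here $\mathsf{Win}_1(X_0)=\{s_0\}$, while $\mathsf{Win}_1(A_1)=\{s_0,s_1\}$.

## 3 Dynamic Hypergame for Action Deception

We use the model of Kulkarni and Fu, writing perceptions as sets rather than as indices.

**Definition 1 (Dynamic Hypergame).** The state space is $V=V_1\cup V_2$, where $V_i=S_i\times2^{A_1}$. The final states are $\mathcal F=F\times2^{A_1}$. For an action $a$ of P1 and an action $b$ of P2, the transitions are

$$
\Delta((s,X),a)=(T(s,a),\eta(X,a)),\qquad \Delta((s,X),b)=(T(s,b),X).
$$

**Definition 2 (Perceptually Permissive Actions).** At $v=(s,X)\in V_2$, the actions that P2 considers safe are

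$$
M(v)=\{b\in A_2\mid T(s,b)\notin\mathsf{Win}_1(X)\}.
$$

There is an *edge* $v\to w$ if $w=\Delta(v,a)$, where either $v\in V_1$ and $a\in A_1$, or $v\in V_2$ and $a\in M(v)$. A *path* follows these edges and may have length zero.

Put $Z_0=\mathsf{Win}_1(A_1)\times2^{A_1}$. Then $\mathcal F\subseteq Z_0$, and $\pi_0$ wins surely from $Z_0$. Moreover, $M(v)\neq\emptyset$ for every $v=(s,X)\in V_2\setminus Z_0$. Indeed, some action at $s$ leads outside $\mathsf{Win}_1(A_1)$, and hence outside $\mathsf{Win}_1(X)$.

**Example 2 (Example 1 contd.).** Write $v_j=(s_j,X_0)$. Then $v_0,v_1\in Z_0$ and $M(v_2)=\{b_1,b_2\}$. The edges include $v_3\to v_3$, $v_3\to v_2$, $v_2\to v_1$ and $v_2\to v_4$.

## 4 Deceptive Almost-Sure Winning Strategy

As in the source, strategies are memoryless and randomized. They assign a distribution over actions to each hypergame state of their player.

**Assumption 1.** P2's strategy $\sigma$ satisfies $\mathsf{Supp}(\sigma(v))=M(v)$ at every $v\in V_2$ with $M(v)\ne\emptyset$.

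The source does not specify P2's behavior when $M(v)=\emptyset$. This happens only inside $Z_0$, and we allow any behavior there.

**Definition 3 (DASW Strategy).** A strategy $\pi$ of P1 is *DASW from $v$* if, against every $\sigma$ satisfying Assumption 1, the play from $v$ visits $\mathcal F$ with probability one. The states from which such a strategy exists form the *DASW region*.

### 4.1 The Printed Algorithm

Let $\mathsf{Reach}(Z)$ be the set of states that have a path to $Z$. Call a set *safe* if each of its P1 states has an edge into it and none of its P2 states has an edge out of it. Let $\mathsf{Safe}(Y)$ be the largest safe subset of $Y$.

In the source, Safe-1 computes $\mathsf{Safe}$. The call Safe-2$(V\setminus Z)$ computes the largest subset of $V\setminus Z$ that no edge leaves, which is $V\setminus\mathsf{Reach}(Z)$. The printed algorithm therefore starts at $Z_0$ and iterates

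$$
Z_{k+1}=\mathsf{Safe}(\mathsf{Reach}(Z_k)) \tag{1}
$$

until $Z_{k+1}=Z_k$.

**Theorem 1.** *In Example 1, iteration (1) returns a set containing $v_3$, but P1 has no DASW strategy from $v_3$.*

*Proof.* The set $Z_0\cup\{v_3\}$ is safe, because it consists of P1 states and $a_3$ keeps each of them in the set. It lies in $\mathsf{Reach}(Z_0)$, because $v_3\to v_2\to v_1$. Hence

$$
Z_0\cup\{v_3\}\subseteq Z_1\subseteq\mathsf{Reach}(Z_0).
$$

It follows that $\mathsf{Reach}(Z_1)=\mathsf{Reach}(Z_0)$. So $Z_2=Z_1$, and $v_3$ is returned.

Every winning play from $v_3$ passes through $s_2$. There $b_2$ is permissive under every perception, and it leads to the losing sink $s_4$. If P2 chooses uniformly among his permissive actions, P1 wins with probability at most $1/2$. ∎

The gap in the original argument is its Lemma 2, which claims that each state of $Z_{k+1}\setminus Z_k$ has an *action* into $Z_k$. Iteration (1) guarantees only a *path*, and $\mathsf{Safe}$ may discard states on that path. In the example it discards $v_2$.

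### 4.2 The Corrected Algorithm

**Definition 4 (Clean Set).** Let $Z_0\subseteq U\subseteq V$. A state $v\in U\setminus Z_0$ is *defective in $U$* if

- **(D1)** $v\in V_2$ and some edge from $v$ leaves $U$, or
- **(D2)** no path inside $U$ leads from $v$ to $Z_0$.

A set is *clean* if it contains $Z_0$ and has no defective state.

> **Algorithm 1 (Pruning).**
> 1. Set $U=V$.
> 2. While some state is defective in $U$, delete one such state from $U$.
> 3. Return $W=U$.

The algorithm stops after at most $|V|$ deletions, and its output is clean.

For a clean set $U$, define a strategy $\pi_U$ as follows. On $Z_0$ it follows $\pi_0$. At a P1 state of $U\setminus Z_0$ it chooses uniformly among the actions that stay in $U$. At least one such action exists, since (D2) fails. Outside $U$ the strategy is arbitrary.

We need one observation. Fix a strategy $\pi$ of P1 and a strategy $\sigma$ satisfying Assumption 1. Let $P(v,w)$ be the resulting probability of moving from $v$ to $w$, and call $w$ a *successor* of $v$ if $P(v,w)>0$. For $v\notin Z_0$, every successor is reached along an edge. If also $v\in V_2$, then every edge from $v$ leads to a successor.

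Let $p(v)$ be the probability of visiting $\mathcal F$ from $v$. Conditioning on the first move gives

$$
p(v)=\sum_w P(v,w)\,p(w)\qquad(v\notin Z_0). \tag{2}
$$

Thus $p(v)$ is an average, with positive weights, of the values at the successors of $v$. *If none of these values is smaller than $p(v)$, or none is larger, then they all equal $p(v)$.*

**Lemma 1.** *If $U$ is clean, then $\pi_U$ is DASW from every state of $U$.*

*Proof.* We may assume $U\neq\emptyset$. Take $\pi=\pi_U$ and any $\sigma$ satisfying Assumption 1, so that $p=1$ on $Z_0$. By the definition of $\pi_U$ and the failure of (D1), the successors of a state $v\in U\setminus Z_0$ are exactly the states $w\in U$ with $v\to w$.

Choose a state that minimizes $p$ over $U$. Since $U$ is clean, a path inside $U$ leads from it to $Z_0$. By (2), the minimum value is passed along each edge of this path until $Z_0$ is reached. So the minimum is $1$. ∎

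**Lemma 2.** *For every $\pi$ and every $\sigma$ satisfying Assumption 1, the set $R=Z_0\cup\{v\mid p(v)=1\}$ is clean.*

*Proof.* Let $v\in R\setminus Z_0$. No value of $p$ exceeds $p(v)=1$, so by (2) every successor of $v$ lies in $R$. This excludes (D1).

Since $p(v)>0$, a finite sequence of successors leads from $v$ to $\mathcal F\subseteq Z_0$. By what we just showed, it stays in $R$ up to its first visit to $Z_0$. This excludes (D2). ∎

**Theorem 2.** *In every finite game, for every inference mechanism and under Assumption 1, Algorithm 1 returns exactly the DASW region, whatever the order of deletions. The single strategy $\pi_W$ is DASW from every state of its output $W$.*

*Proof.* The set $W$ is clean, so Lemma 1 shows that $\pi_W$ is DASW from all of $W$.

Conversely, by Lemma 2 every DASW state belongs to some clean set $R$. While $R\subseteq U$, no state of $R$ is defective in $U$, because edges and paths inside $R$ are also inside $U$. Hence no state of $R$ is ever deleted, and $R\subseteq W$. ∎

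This completes the main proof. The first corollary recovers the source's comparison with non-deceptive play. The second describes what remains true of the printed algorithm.

**Corollary 2.1.** *The projection of the DASW region onto $S$ contains the ASW region.*

*Proof.* The set $W$ contains $Z_0$. ∎

**Corollary 2.2.** *Suppose iteration (1) returns $Z$. Consider the condition*

> *(C) every state of $Z$ has a path to $Z_0$ inside $Z\cup Z_0$.*

*(a) If (C) holds, then P1 has a DASW strategy from every state of $Z$.*

*(b) If the final states of $\mathcal G$ are absorbing, then $Z=Z_1\supseteq W$. In that case, every state of $Z$ is DASW if and only if (C) holds.*

*Proof.* (a) The set $Z$ is safe, so (D1) does not occur in $Z\cup Z_0$. Condition (C) excludes (D2), and Lemma 1 applies.

(b) The set $W$ is safe. At states of $W\setminus Z_0$, this follows from cleanness. At states of $Z_0\setminus\mathcal F$, it follows from the construction of $\mathsf{Win}_1(A_1)$. At states of $\mathcal F$, it holds because final states are absorbing. Since also $W\subseteq\mathsf{Reach}(Z_0)$, we obtain

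$$
Z_0\subseteq W\subseteq Z_1\subseteq\mathsf{Reach}(Z_0).
$$

Thus $\mathsf{Reach}(Z_1)=\mathsf{Reach}(Z_0)$, and $Z=Z_1$. If every state of $Z$ is DASW, then $Z=W$ by Theorem 2. So $Z$ is clean and (C) holds. The converse is part (a). ∎

**Remark (Memory does not help P1).** Suppose a history-dependent strategy wins from $v$ with probability one against some $\sigma$ satisfying Assumption 1. Let $R$ consist of $Z_0$ and the last states of the positive-probability histories from $v$ that avoid $Z_0$. If such a history ends at a P2 state, every outgoing edge extends it with positive probability, which excludes (D1). Because the strategy wins with probability one, each such history has a positive-probability extension ending at its first visit to $Z_0$, which excludes (D2). So $R$ is clean, and $v\in R\subseteq W$.

## 5 An Illustrative Example

In Example 1, Algorithm 1 can delete $v_4$ by (D2) and then $v_2$ by (D1). The remaining edges from $v_3$ lead to $v_3$ itself and to $(s_3,A_1)$. The latter has no path to $Z_0$, because a fully informed P2 plays only $b_2$ at $s_2$. So $v_3$ is now deleted by (D2). This repeated reachability test, inside the surviving set, is the step that iteration (1) lacks.

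Now change one transition by setting $T(s_2,b_2)=s_3$. The sets $\mathsf{Win}_1(X_0)$ and $\mathsf{Win}_1(A_1)$ are unchanged, so $s_2$ and $s_3$ remain losing for P1 without deception. However, $Z_0\cup\{v_2,v_3\}$ is now clean: the edges from $v_2$ lead to $v_1$ and $v_3$, and $v_3\to v_2\to v_1$ is a path to $Z_0$. By Lemma 1, both $v_2$ and $v_3$ are DASW states. The strategy withholds $a_1$ until the game reaches $s_1$. This confirms the finding of Kulkarni and Fu, in their Theorem 1, that deception can strictly enlarge P1's winning region.

## 6 Conclusion

The printed synthesis algorithm can return states from which P1 cannot win almost surely. For finite games under Assumption 1, the DASW region is instead the largest clean set. P1 wins there by choosing at random among the actions that stay in it, until she can force a win. Identity (2) gives soundness when applied at a minimum and completeness when applied at a maximum.

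## References

- K. Chatterjee and J. Łącki. Faster algorithms for Markov decision processes with low treewidth. In *CAV*, 2013. arXiv:1304.0084, Lemma 1 and Appendix A.
- C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *Journal of the ACM*, 42(4):857–907, 1995.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.
- L. de Alfaro, T. A. Henzinger and O. Kupferman. Concurrent reachability games. *Theoretical Computer Science*, 386(3):188–217, 2007.
- P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.
- A. N. Kulkarni and J. Fu. Synthesis of deceptive strategies in reachability games with action misperception. arXiv:2002.07045, February 2020.
- A. N. Kulkarni and J. Fu. Synthesis of deceptive strategies in reachability games with action misperception (technical report). arXiv:2104.11676, 2021.
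- A. N. Kulkarni, H. Luo, N. O. Leslie, C. A. Kamhoua and J. Fu. Deceptive labeling: Hypergames on graphs for stealthy deception. arXiv:2004.05213, 2020.
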